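\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\vphi}{\varphi}
\newcommand{\CM}{\mathfrak C_M}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the conditions on ridge points\\ in Newton's least resistance problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $u$ minimize $\int_\Om (1+|\nabla u|^2)^{-1}dx$ among concave functions $u:\Om\to[0,M]$ on a planar convex domain. Plakhov found restrictions on the dihedral angles that can occur at ridge points of the graph of $u$. His proof combines a theorem on limits of surface area measures of small caps with the solution of a family of 2D problems. We give a short self-contained proof that needs neither. It consists in applying the divergence theorem to three affine vector fields and factoring one rational function.
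\end{abstract}

\section{Introduction}

Newton asked which convex body of revolution of given height and width meets the least resistance in a rarefied medium. Buttazzo and Kawohl \cite{BK} removed the assumption of symmetry and arrived at the following problem, where $M>0$ and $\Om\subset\R^2$ is compact and convex, with $\inte\Om\neq\emptyset$.

\begin{quote}
Minimize
$$
F(u)=\int_\Om f(\nabla u)\,dx,\qquad f(p)=\frac1{1+|p|^2},
$$
over the set $\CM$ of concave functions $u:\Om\to[0,M]$.
\end{quote}

A solution $u$ exists, and its slope avoids the interval $(0,1)$ \cite{BFK}. We call $C_u=\{(x,z):x\in\Om,\ 0\le z\le u(x)\}$ an \emph{optimal body}.

A point $(x_0,u(x_0))$ with $x_0\in\inte\Om$ is a \emph{ridge point} if the tangent cone to $C_u$ there is a dihedral angle. We describe this angle in the notation of \cite{P}. Let $\theta\in[0,\pi/2)$ be the inclination of its edge to the horizontal plane. After an orthogonal change of the variable $x$, the outward unit normals to its faces are
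$$
e_i=(-\sin\vphi_i,\ \cos\vphi_i\sin\theta,\ \cos\vphi_i\cos\theta),\qquad -\pi/2<\vphi_2<\vphi_1<\pi/2 .
$$
Our purpose is to give a simple proof of the main result of \cite{P}.

\begin{theorem}[Plakhov]\label{t}
The angles at a ridge point of an optimal body satisfy the following conditions.

(a) For every $\theta\in[0,\pi/2)$,
\begin{equation}\label{main}
2\vphi_1+\vphi_2\le\pi/2,\qquad \vphi_1+2\vphi_2\ge-\pi/2 .
\end{equation}

(b) If $0<\theta<\pi/4$, then in addition $|\vphi_i|\ge\vphi_*:=\arccos\frac{1}{\sqrt2\cos\theta}$ for $i=1,2$.

(c) If $\theta=0$, then in addition either $(\vphi_1,\vphi_2)$ is one of the points $(\pi/4,0)$, $(0,-\pi/4)$, or $\vphi_1\ge\pi/4$ and $\vphi_2\le-\pi/4$.
\end{theorem}

The proof in \cite{P}, the only earlier one known to us, cuts a small cap off the body and passes to a weak limit of its normalized surface area measure. The main difficulty lies in the theorem that the support of such a limit is contained in the arc from $e_1$ to $e_2$ and contains both endpoints. That theorem is taken from \cite{MMS}; its detailed geometric proof in \cite{ridge} treats separately the cases where the edge meets the body in a segment and in a single point. The limit is then compared with the solutions of a family of 2D problems, which are determined in four ranges of the parameters.

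We keep from \cite{P} the idea of cutting by a plane and the comparison of $f$ with its tangents, but we do not study the shape of the cap, its limiting measure, or any 2D problem. The main point is identity \eqref{key} below, which is the classical formula $3V=\int h\,dS$ for the volume of the cap. It shows at once that, on average, the tangent planes to the cap pass close to the ridge point, and that all boundary terms are negligible. Also, we lower a plane of support $z=\ell(x)$ to $z=(1-t)\ell(x)$ rather than to a parallel plane. The cut is then admissible even when the ridge reaches the base of the body.

Cutting by a plane is also a standard tool in the regularity theory for \emph{convex} integrands under a convexity constraint; see \cite{CLR} and the argument of Caffarelli, Carlier and Lions presented in \cite{LP}. Our estimate \eqref{lower}, a Poincar\'e inequality in a thin strip, is in the spirit of those works. For (b) and (c) we use the slope condition of \cite{BFK}, as is done in \cite{P}. We include its proof for completeness.

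\section{Planes of support and the divergence formula}

Let $u\in\CM$. Place the origin at the point of $\inte\Om$ under study, and choose $r>0$ so that $\Om$ contains the disc $|x|\le r$. Put
$$
H(p)=\sup_{x\in\Om}\big(u(x)-u(0)-p\cdot x\big),\qquad K=\{p\in\R^2:H(p)=0\}.
$$
Thus $H(p)$ is the height at which the plane of support with gradient $p$ passes above $(0,u(0))$, and $K$ is the superdifferential of $u$ at $0$. The function $H$ is finite and convex, hence continuous. Taking $x=0$ and $x=-rp/|p|$ gives
\begin{equation}\label{Hgrow}
H(p)\ge\max\{0,\ r|p|-M\},
\end{equation}
so $K$ is compact and convex. At a point $x$ where $u$ is differentiable, concavity gives
\begin{equation}\label{Hgrad}
H(\nabla u(x))=u(x)-u(0)-x\cdot\nabla u(x).
\end{equation}

A function in $\CM$ is locally Lipschitz in $\inte\Om$ and has variation at most $2M$ on each line, so it belongs to $W^{1,1}(\inte\Om)$. Hence, if $w$ is a difference of two such functions and $X$ is an affine vector field, then
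\begin{equation}\label{div}
\int_\Om\big(X\cdot\nabla w+w\dv X\big)\,dx=\int_{\partial\Om}w\,X\cdot n\,ds .
\end{equation}
Here boundary values are understood as traces, and $n$ is the outward unit normal. Note that $x\cdot n\ge r$ on $\partial\Om$.

\section{Two variations of an optimal body}

From now on $u$ is a solution. The first lemma says that $f$, plus any linear function, cannot have a unique minimum on $K$ at a non-extreme point of $K$.

\begin{lemma}\label{cut}
Let $q\pm a\in K$ with $a\ne0$, and let $\lambda\in\R^2$. Then the function
$$
g(p)=f(p)-f(q)-\lambda\cdot(p-q)
$$
cannot be positive everywhere on $K\setminus\{q\}$.
\end{lemma}

\begin{proof}
Put $\ell(x)=u(0)+q\cdot x$ and $L=\max_\Om\ell$. Since $q\pm a\in K$,
$$
0\le u(x)\le\ell(x)-|a\cdot x|\qquad\text{on }\Om .
$$
Adding these inequalities at $x=\pm ra/|a|$ shows that $u(0)>0$. For $0<t<1$ set
$$
v=\min\{u,\,(1-t)\ell\}\in\CM,\qquad w=u-v,\qquad D=\{x\in\inte\Om:w(x)>0\}.
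$$
The set $D$ is open, and it is nonempty because $w(0)=tu(0)$. Outside $D$ we have $\nabla w=0$ a.e., while in $D$
\begin{equation}\label{onD}
w+|a\cdot x|\le Lt,\qquad \nabla w=\nabla u-(1-t)q\quad\text{a.e.}
\end{equation}
Write $\av{\cdot}$ for the mean value over $D$. Formula \eqref{div} becomes
\begin{equation}\label{mean}
\av{X\cdot\nabla w}+\av{w}\dv X=\frac1{|D|}\int_{\partial\Om\cap\overline D}w\,X\cdot n\,ds .
\end{equation}
We apply it to three fields, letting $t\to0$.

\medskip
(i) $X=x$. By \eqref{Hgrad}, $x\cdot\nabla w=w-w(0)-H(\nabla u)$ a.e.\ in $D$, since $u-w$ is affine there. Hence
\begin{equation}\label{key}
3\av{w}=tu(0)+\av{H(\nabla u)}+\frac1{|D|}\int_{\partial\Om\cap\overline D}w\,x\cdot n\,ds .
\end{equation}
The left side is at most $3Lt$, and the three terms on the right are nonnegative. Therefore
\begin{equation}\label{small}
\av{w}\ge tu(0)/3,\qquad \av{H(\nabla u)}\le 3Lt .
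\end{equation}
The last term of \eqref{key} is also at most $3Lt$. As $x\cdot n\ge r$, it follows that the right side of \eqref{mean} is $O(t)$ whenever $X$ is bounded on $\overline D$ uniformly in $t$.

\medskip
(ii) $X=\lambda$. Now \eqref{mean} and \eqref{onD} give $\av{\lambda\cdot(\nabla u-q)}=O(t)$. The inequality $F(u)\le F(v)$ reads $\av{f(\nabla u)}\le f((1-t)q)$. Hence
\begin{equation}\label{upper}
\av{g(\nabla u)}\le O(t).
\end{equation}

\medskip
(iii) $X=(a\cdot x)\,a/t$. Here $\dv X=|a|^2/t$, and $|X|\le L|a|$ on $\overline D$ by \eqref{onD}. So \eqref{mean} and \eqref{small} give $L|a|\,\av{|\nabla w|}\ge|a|^2u(0)/3-O(t)$, that is,
\begin{equation}\label{lower}
\av{|\nabla u-q|}\ge2\delta-O(t),\qquad\text{where }\ \delta=\frac{|a|\,u(0)}{6L}>0 .
\end{equation}

\medskip
Suppose now that $g>0$ on $K\setminus\{q\}$. Then there are constants $A,B>0$ such that
\begin{equation}\label{point}
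|p-q|\le\delta+A\,g(p)+B\,H(p)\qquad\text{for all }p\in\R^2 .
\end{equation}
Indeed, $g$ is nonnegative on $K$ and bounded away from zero on the compact set $K\cap\{|p-q|\ge\delta\}$. So $G(p)=|p-q|-\delta-Ag(p)$ is negative on $K$ for large $A$. On the closed set $\{G\ge0\}$ we then have $H>0$, and $G/H$ is continuous there. It is also bounded there, by \eqref{Hgrow} and because $G$ grows at most linearly. This gives $B$.

Put $p=\nabla u$ in \eqref{point} and average over $D$. By \eqref{small}, \eqref{upper} and \eqref{lower} we get $2\delta\le\delta+O(t)$, which is false for small $t$.
\end{proof}

The second lemma is needed only for (b) and (c). It is contained in Theorem 2.3 of \cite{BFK}, and the proof below is a version of the known argument by steepening the surface.

\begin{lemma}[Buttazzo, Ferone, Kawohl]\label{gap}
$|\nabla u|\notin(0,1)$ almost everywhere.
\end{lemma}

\begin{proof}
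Write $f(p)=1-|p|/2+h(|p|)$, where $h(s)=\frac{s(1-s)^2}{2(1+s^2)}$. Let $\ell_p(x)=u(0)+H(p)+p\cdot x$ be the least affine majorant of $u$ with gradient $p$, and put
$$
v=\min\big\{M,\ \inf_{|p|\ge1}\ell_p\big\}.
$$
Then $v\in\CM$ and $v\ge u$. Let $u$ and $v$ be differentiable at $x\in\inte\Om$. If $|\nabla u(x)|\ge1$, then $v(x)=u(x)$, and so $\nabla v(x)=\nabla u(x)$. If $|\nabla u(x)|<1$, the convex function $p\mapsto\ell_p(x)$ has a global minimum inside the unit disc, so its infimum over $|p|\ge1$ is attained on the unit circle. Then $v$ is touched from above at $x$ by the constant $M$ or by some $\ell_p$ with $|p|=1$, whence $h(|\nabla v(x)|)=0$. Thus
$$
0\ge F(u)-F(v)=\int_{\{|\nabla u|<1\}}h(|\nabla u|)\,dx+\frac12\int_\Om\big(|\nabla v|-|\nabla u|\big)\,dx .
$$
As $h>0$ on $(0,1)$, it suffices to show that the last integral is nonnegative.

If $|\nabla u(x)|<1$, add to $\ell_{\nabla u(x)}$ twice the distance to the line of support of $\Om$ nearest to $x$. This gives an affine majorant of $u$ on $\Om$ with slope greater than $1$. Hence $0\le v-u\le2\operatorname{dist}(\cdot,\partial\Om)$ a.e., and $u$ and $v$ have the same trace. By the coarea formula,
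$$
\int_\Om|\nabla u|\,dx+\int_{\partial\Om}u\,ds=\int_0^M\operatorname{Per}\{u>z\}\,dz,
$$
and likewise for $v$. It remains to note that $\{u>z\}\subset\{v>z\}$ and that perimeter is monotone on convex sets.
\end{proof}

\section{Proof of Theorem \ref{t}}

Let $(0,u(0))$ be the ridge point, and put $P(k)=(k/\cos\theta,\,-\tan\theta)$. The face with normal $e_i$ has gradient $p_i=P(\tan\vphi_i)$. Therefore
$$
K=[p_1,p_2]=\{P(\tan\vphi):\vphi_2\le\vphi\le\vphi_1\},\qquad f(P(k))=\frac{\cos^2\theta}{1+k^2}.
$$

(a) Take $\alpha\in(\vphi_2,\vphi_1)$ and $m=\tan\alpha$. Lemma \ref{cut} applies with $q=P(m)$ and $\lambda=\nabla f(q)$, and we have
$$
\frac{g(P(k))}{\cos^2\theta}=\frac1{1+k^2}-\frac1{1+m^2}+\frac{2m(k-m)}{(1+m^2)^2}
=\frac{(k-m)^2\,(m^2+2mk-1)}{(1+k^2)(1+m^2)^2}.
$$
For $k=\tan\vphi$,
$$
m^2+2mk-1=-\frac{\cos(2\alpha+\vphi)}{\cos^2\alpha\,\cos\vphi}.
$$
So, by Lemma \ref{cut}, $\cos(2\alpha+\vphi)$ cannot be negative for all $\vphi\in[\vphi_2,\vphi_1]$. But if $2\vphi_1+\vphi_2>\pi/2$ and $\alpha$ is close to $\vphi_1$, all the angles $2\alpha+\vphi$ lie in $(\pi/2,\,3\pi/2)$. If $\vphi_1+2\vphi_2<-\pi/2$ and $\alpha$ is close to $\vphi_2$, they all lie in $(-3\pi/2,\,-\pi/2)$. This proves \eqref{main}.

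\medskip
(b) We first check that $|p_i|\notin(0,1)$, whatever the value of $\theta$. By Lemma \ref{gap} there are points $x_j\to0$ with $|\nabla u(x_j)|\notin(0,1)$ whose directions tend to that of $p_2-p_1$. A subsequence of $\nabla u(x_j)$ converges to some $p$, and $p\in K$ by \eqref{Hgrad}. Concavity gives $(\nabla u(x_j)-p_1)\cdot x_j\le0$, so $(p-p_1)\cdot(p_2-p_1)\le0$, which forces $p=p_1$. The same argument applies to $p_2$.

Since $f(p_i)=\cos^2\theta\cos^2\vphi_i$, we conclude that for each $i$
\begin{equation}\label{alt}
\text{either}\quad\theta=\vphi_i=0,\quad\text{or}\quad\cos\theta\cos\vphi_i\le1/\sqrt2 .
\end{equation}
For $0<\theta<\pi/4$ this says that $|\vphi_i|\ge\vphi_*$.

\medskip
(c) Let $\theta=0$. From \eqref{main} and $\vphi_2<\vphi_1$ we get $\vphi_1>-\pi/6$ and $\vphi_2<\pi/6$. By \eqref{alt}, then, $\vphi_1$ is either $0$ or at least $\pi/4$, and $\vphi_2$ is either $0$ or at most $-\pi/4$. They are not both zero. If $\vphi_2=0$, then \eqref{main} forces $\vphi_1=\pi/4$; if $\vphi_1=0$, it forces $\vphi_2=-\pi/4$. Otherwise $\vphi_1\ge\pi/4$ and $\vphi_2\le-\pi/4$. \qed

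\begin{remark}
In case (c) we have $\vphi_2\le0\le\vphi_1$, so $0\in K$ and $u(0)=\max u$. This maximum equals $M$, since otherwise multiplying $u$ by a constant slightly greater than $1$ would decrease $F$. We recover the corollary drawn in \cite{P}: over $\inte\Om$, ridge points with horizontal edge occur only at height $M$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{BFK} G. Buttazzo, V. Ferone and B. Kawohl. \emph{Minimum problems over sets of concave functions and related questions}. Math. Nachr. \textbf{173}, 71--89 (1995).

\bibitem{BK} G. Buttazzo and B. Kawohl. \emph{On Newton's problem of minimal resistance}. Math. Intelligencer \textbf{15}, 7--12 (1993).

\bibitem{CLR} G. Carlier and T. Lachand-Robert. \emph{Regularity of solutions for some variational problems subject to a convexity constraint}. Comm. Pure Appl. Math. \textbf{54}, 583--594 (2001).

\bibitem{LP} J. Lamboley and R. Prunier. \emph{Regularity in shape optimization under convexity constraint}. arXiv:2204.09317.

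\bibitem{ridge} A. Plakhov. \emph{Behavior of convex surfaces near ridge points}. arXiv:1906.02320.

\bibitem{MMS} A. Plakhov. \emph{On generalized Newton's aerodynamic problem}. Tr. Mosk. Mat. Obs. \textbf{82}, no.~1, 217--226 (2021).

\bibitem{P} A. Plakhov. \emph{On the structure of singular points of a solution to Newton's least resistance problem}. arXiv:2203.14235.

\end{thebibliography}

\end{document}
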